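# HOW NOISY GRADIENT DESCENT APPORTIONS NEURONS: A SQUARE-ROOT LAW FOR TWO-LAYER NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-layer ReLU network with $m$ student neurons can represent $k$ teacher neurons in many ways, because each teacher can be split among any number of students in any proportions. We determine which representation is chosen by gradient descent with vanishing isotropic noise and no regularization. The teachers $v_1,\dots,v_k$ may have arbitrary norms and arbitrary distinct directions in an open half-space. The initialization may be any point of bounded loss. For fixed input dimension $d$, with width and training time polynomial in the inverse noise level, the students recover all teachers and obey a **square-root law**: the fraction assigned to $v_l$ tends to $\sqrt{|v_l|}/\sum_j\sqrt{|v_j|}$. The law does not depend on the initialization, the angles or the dimension. Within each group, the rescaled weights follow a distribution that depends only on $d$, and the norms are equal up to a mean relative error $O(\sqrt{\log d/d})$. The solution is thus balanced within groups, yet its squared $\ell_2$-norm can exceed the minimum by a factor of order $\sqrt k$. We also find the exact zero-noise limit of the stationary law at every fixed width.

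## 1 INTRODUCTION

An over-parameterized network usually learns each feature several times. Convergence of the loss shows that the features are found, but it does not say how the width is spent on them. This is a question of implicit bias, and the teacher-student model makes it precise.

We study the target $f^\star(x)=\sum_{l=1}^k\phi(v_l\cdot x)$, where $\phi$ is the ReLU, and the loss

$$L(W)=\frac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}\Big(\sum_{i=1}^m\phi(w_i\cdot x)-f^\star(x)\Big)^2. \tag{1}$$

The loss vanishes whenever the students form $k$ groups and the $m_l$ students of group $l$ are positive multiples of $v_l$ that sum to $v_l$. Zhu, Liu and Cevher (2025) proposed that gradient descent (GD) favors the *balanced* solution $w_i=v_l/m_l$, which has the least $\ell_2$-norm for given group sizes. Their theorem places each norm within a factor 4 of that value. It concerns orthogonal teachers of equal norm, and it assumes that the groups already exist at initialization: each student has weakly recovered one teacher, and $m/(3k)\le m_l\le 3m/k$. The group sizes are therefore an input to that analysis. We ask:

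**How many neurons does training give to each feature, and how evenly do they share it?**

For noiseless GD the answer must depend on the starting point, since every zero-loss network is a fixed point. We show that a vanishing amount of noise removes this dependence. The algorithm is

$$w_i(t+1)=w_i(t)-\eta\,\nabla_{w_i}L(W(t))+\sqrt{2\eta\lambda/m}\;\zeta_i(t),\qquad \zeta_i(t)\overset{\rm iid}{\sim}\mathcal N(0,I_d), \tag{2}$$

and we call $\lambda$ the temperature.

**Theorem 1** (Square-root law: Informal). *Fix teachers with distinct directions in an open half-space of $\mathbb R^d$, $d\ge2$. Run (2) from any initialization of bounded loss, with suitable $m$, $1/\eta$ and $T$ of size $\lambda^{-O(d)}$. As $\lambda\to0$, the students form $k$ groups aligned with the teachers, and in probability*

$$\frac{L(W(T))}{\lambda}\to\frac{d-1}{3},\qquad \frac{m_l}{m}\to\frac{\sqrt{|v_l|}}{\sum_j\sqrt{|v_j|}},\qquad \sum_{i\in\text{group }l}\Big|w_i-\frac{v_l}{m_l}\Big|\to\kappa_d\,|v_l|,$$

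*where $\kappa_d$ depends only on $d$ and $0<\kappa_d=O(\sqrt{\log d/d})$.*

For teachers of equal norm, recovery and equal group sizes become conclusions. For unequal norms, the implicit bias differs from norm minimization, which would require $m_l\propto|v_l|$. A feature that is 100 times weaker receives only 10 times fewer neurons.

A rough count explains the exponent. Let $n$ students share a teacher of norm $a$, and put $\tau=\lambda/m$. Each student has room $a/n$ along the teacher. Transverse displacements of size $y$ cost loss $n^3y^3/a$, and the noise affords loss $n\tau$, so $y\approx(\tau a/n^2)^{1/3}$. Counting assignments contributes a factor $1/n$ per student. The weight per student is then proportional to $(a/n^2)^{1+(d-1)/3}$. It is the same for all groups when $n\propto\sqrt a$, whatever $d$ is.

**Technical challenges.**

- Students must move between teachers after the loss is already small. General bounds for Langevin dynamics allow this to take time exponential in $1/\lambda$. We use homogeneity instead: a neuron can shrink to the origin and regrow in another direction without crossing an energy barrier.
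- The minimizers are degenerate. The loss is cubic in most directions, and its Hessian has trace $md/2$ at every minimizer with nonzero neurons. We must also exclude that many neurons vanish or that a few large ones carry a teacher. We isolate a nonnegative part of the residual that yields the exact cubic energy.

## 2 RELATED WORK

**Dynamics in the teacher-student setting.** Global convergence of noiseless dynamics on (1) is known for $k=1$ (Xu and Du, 2023), and for $m=k=2$ with unit teachers at an angle of at most $\pi/2$ (Li et al., 2026). For larger $k$ there are spurious local minima (Safran and Shamir, 2018; Huang et al., 2026). Zhou et al. (2021) proved local convergence for separated teachers. The cubic growth of the loss, the decomposition of the residual in Appendix C and the use of test functions come from their work. We refine these tools to obtain the exact leading constant. Our proofs do not use the theorems of Zhu et al. (2025).

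**Mean-field Langevin dynamics.** Noisy GD on wide networks minimizes a free energy (Mei et al., 2018). The general rates use confinement by weight decay and log-Sobolev constants that deteriorate exponentially at low temperature (Chizat, 2022; Nitanda et al., 2022; Chewi et al., 2024). Wang et al. (2024) obtain polynomial local rates for a bilevel variant with one teacher. We need a global bound without weight decay, which would itself influence the balance, and with free-energy error $o(\lambda)$. Our proof borrows the conditioning argument of Chen et al. (2022) and the time-averaged Fisher information of Balasubramanian et al. (2022). The passage through the origin is related to the isoperimetry of star-shaped bodies (Chandrasekaran et al., 2010).

**Implicit bias of noise.** On a nondegenerate manifold of minimizers, small noise selects solutions through the Hessian (Hwang, 1980; Li et al., 2022). Singular zero sets are studied by Watanabe (2009) and Larsson (2026). Shevchenko et al. (2022) use a low-temperature limit to describe the function learned by a univariate ReLU network. Rousseau and Mengersen (2011) determine when a posterior empties or duplicates the extra components of a mixture. We know of no earlier law for the number of students per teacher.

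## 3 NOTATIONS, PROBLEM SETTING, AND ASSUMPTIONS

### 3.1 NOTATIONS

*Basic notations:* $|\cdot|$ is the Euclidean norm and $\gamma$ is the standard Gaussian density. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\gamma)$, and $\phi_u(x)=\phi(u\cdot x)$. For a finite measure with density $\nu$, let $H(\nu)=\int\nu\log\nu$. We set $H=+\infty$ if there is no density. Unless stated otherwise, constants $c,C>0$ depend only on $d$, the teachers and the bound $L_0$ below.

*Notations on groups:* Put

$$a_l=|v_l|,\qquad \bar v_l=v_l/a_l,\qquad p_l^\star=\sqrt{a_l}\Big/\sum_j\sqrt{a_j}.$$

Let $\mathcal C_l$ be the set of vectors whose nearest teacher line is $\mathbb Rv_l$, with ties broken by index. Group $l$ is $\mathcal I_l=\{i:w_i\in\mathcal C_l\}$, and $m_l$ is its size. When teacher $l$ is understood, we write weights as $u=\alpha\bar v_l+y$ and inputs as $x=\xi\bar v_l+g$, where $y,g\in v_l^\perp\cong\mathbb R^{d-1}$.

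### 3.2 THE FREE ENERGY AND THE ONE-TEACHER PROBLEM

For a probability measure $\rho$ on $\mathbb R^d$ with finite first moment, let

$$f_\rho=\int\phi_u\,d\rho(u),\qquad R=f_\rho-f^\star,\qquad L(\rho)=\tfrac12\|R\|^2,\qquad F_\lambda(\rho)=\frac{L(\rho)}{\lambda}+H(\rho).$$

A network $W$, with output $f$, corresponds to the empirical measure of $u_i=mw_i$. Since $\mathbb E_x\phi_u=|u|/\sqrt{2\pi}$ and $\|\phi_u\|^2=|u|^2/2$,

$$\int|u|\,d\rho\le C(1+\|R\|),\qquad \|R\|\le C\Big(1+\int|u|\,d\rho\Big). \tag{3}$$

The gradient in (2) is $\nabla_i=\mathbb E_x[R(x)\mathbf 1\{w_i\cdot x>0\}x]$. We use this formula also at $w_i=0$. It satisfies $|\nabla_i|\le\|R\|$.

For a finite measure $\sigma$ on pairs $(\alpha,z)\in\mathbb R\times\mathbb R^{d-1}$, and $g\sim\mathcal N(0,I_{d-1})$, define

$$\Phi_\sigma(\xi,g)=\frac12\int(|z\cdot g|-|\alpha\xi|)_+\,d\sigma,\qquad \mathcal E(\sigma)=\frac1{2\sqrt{2\pi}}\int_{\mathbb R}\mathbb E_g\,\Phi_\sigma(\xi,g)^2\,d\xi,$$

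and $\mathcal G=\mathcal E+H$. Let $\mathcal A$ be the set of probability densities on $\{\alpha>0\}$ with finite first moment and $\int\alpha\,d\sigma=1$.

**Proposition 1.** *For $d\ge2$, $\mathcal G$ has a unique minimizer $\sigma_d$ on $\mathcal A$. It is invariant under orthogonal maps of $z$, and $\mathcal E(\sigma_d)=(d-1)/3$. For an absolute constant $C$,*

$$0<\kappa_d:=\int|\alpha-1|\,d\sigma_d\le C\sqrt{\log d/d}.$$

### 3.3 ASSUMPTIONS

**Assumption 1** (Teachers). *The dimension $d\ge2$ and the teachers are fixed. Their directions are distinct, and some unit vector $e$ satisfies $e\cdot v_l>0$ for all $l$.*

**Remark:** This includes every linearly independent family, and it allows $k>d$. Without a common half-space, a nontrivial nonnegative combination of the teachers vanishes. Mass can then be moved from the rays $\mathbb R_+v_l$ to their opposites without changing $f^\star$.

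**Assumption 2** (Initialization). *$L(W(0))\le L_0$ for a constant $L_0$.*

**Remark:** Gaussian initialization with standard deviation at most $1/m$ satisfies this with high probability. The starting point may also be a spurious local minimum, or a global minimum with very unequal groups.

**Assumption 3** (Hyper-parameters). *Along a sequence of runs,*

$$\lambda\to0,\qquad m\ge\lambda^{-200d},\qquad \eta\le m^{-30},\qquad \lambda^{-2}\le\eta T\le m.$$

**Remark:** We have not optimized these exponents.

## 4 MAIN RESULTS

Section 4.1 states the results, Section 4.2 summarizes the three steps of the analysis, and Section 4.3 describes each step.

### 4.1 MAIN THEOREM

**Theorem 2.** *Under Assumptions 1–3, the network $W(T)$ satisfies the following for every $l$. All limits are in probability.*

*(a) Recovery: $L(W(T))/\lambda\to(d-1)/3$, and $\sum_{i\in\mathcal I_l}\operatorname{dist}(w_i,\mathbb R_+v_l)\le C\lambda^{1/3}$ with probability tending to one.*

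*(b) Square-root law: $m_l/m\to p_l^\star$.*

*(c) Balance: For $i\in\mathcal I_l$, write*

$$w_i=\frac{a_l}{m_l}\Big(\alpha_i\bar v_l+\Big(\frac{\lambda p_l^\star}{a_l^2}\Big)^{1/3}z_i\Big),\qquad z_i\perp v_l.$$

*The empirical distribution of $(\alpha_i,z_i)_{i\in\mathcal I_l}$ converges weakly to $\sigma_d$, and $\sum_{i\in\mathcal I_l}|w_i-v_l/m_l|\to\kappa_da_l$.*

**Remark:** The angles between teachers appear in none of the limits. Balance is inexact in every fixed dimension, and its defect $\kappa_d$ vanishes as $d\to\infty$.

**Corollary 1** (The bias is not toward minimum norm). *Under the same assumptions,*

$$\frac{\sum_i|w_i(T)|^2}{\min\{\sum_i|w_i|^2:L(W)=0\}}\ \ge\ \frac{(\sum_la_l^{1/2})(\sum_la_l^{3/2})}{(\sum_la_l)^2}-o_P(1).$$

*The fraction on the right exceeds 1 unless all $a_l$ are equal. It is at least $\sqrt{k-1}/4$ when $a_1=1$ and $a_2=\dots=a_k=1/(k-1)$.*

The next result covers the regime $m,k=O(1)$ of Zhu et al. (2025), at equilibrium. Let $\pi_\tau\propto e^{-L(W)/\tau}$, with $\tau=\lambda/m$, be the stationary law of the diffusion that (2) discretizes. For positive shares $\beta_1,\dots,\beta_n$ with sum 1, and $z_1,\dots,z_n\in\mathbb R^{d-1}$ with sum 0, put

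$$E_n(\beta,z)=\frac1{2\sqrt{2\pi}}\int_{\mathbb R}\mathbb E_g\Big(\sum_{i=1}^n(\beta_i\xi+z_i\cdot g)_+-\xi_+\Big)^2d\xi.$$

Let $\psi_n(\beta)=\int e^{-E_n}\,dz_1\cdots dz_{n-1}$ and $c_n=\int\psi_n\,d\beta_1\cdots d\beta_{n-1}$, with $c_1=1$. These depend only on $n$ and $d$.

**Theorem 3** (Fixed width). *Let Assumption 1 hold and fix $m\ge k$. As $\tau\to0$, $\pi_\tau$ converges weakly to the following law. The group sizes $m_l\ge1$, with sum $m$, have probability proportional to*

$$\prod_{l=1}^k\frac{c_{m_l}}{m_l!}\,a_l^{(d+2)m_l/3},$$

*and the students are assigned uniformly given these sizes. In group $l$ we have $w_i=\beta_iv_l$, where the share vectors are independent across groups, with densities $\psi_{m_l}/c_{m_l}$.*

*Each density $\psi_n/c_n$ is symmetric and log-concave, so equal shares are a mode. For fixed $n$, it concentrates at equal shares as $d\to\infty$.*

### 4.2 SUMMARY OF THE ANALYSIS

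Table 1: The three steps in the proof of Theorem 2.

| Step | Quantity controlled | Key result |
|---|---|---|
| 1: Relaxation | Free energy | $F_\lambda$ comes within $O(\lambda)$ of its infimum |
| 2: Alignment | Geometry at small loss | The loss dominates a sum of $k$ cubic energies |
| 3: Apportionment | Limit $\lambda\to0$ | Group $l$ has mass $p_l^\star$ and shape $\sigma_d$ |

### 4.3 PROOF OVERVIEW

#### 4.3.1 STEP 1 - RELAXATION

**Theorem 4.** *Under Assumptions 1–3 and for small $\lambda$, the law of $(mw_i(T))_{i\le m}$ is within total variation $Cm^{-1/2}$ of a law $P$ whose average one-neuron marginal $\rho$ satisfies*

$$\big(F_\lambda(\rho)-\inf F_\lambda\big)+\frac{\mathbb E_P\|f-f_\rho\|^2}{2\lambda}+\frac{\mathrm{KL}(P\,\|\,\rho^{\otimes m})}{m}\le C\lambda. \tag{4}$$

**Proof idea:** Given the other neurons, one neuron moves in an almost homogeneous potential $U$. Its Fisher information is small at most times. We show that this forces $U$ to be positive in every direction, so that $U$ decreases along every ray toward the origin. A polynomial Poincaré inequality then controls the entropy. The evolution of $\sum_i|w_i|^2$ controls the mean of $U$.

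#### 4.3.2 STEP 2 - ALIGNMENT

For $u\in\mathcal C_l$, put $u'=u$ if $\alpha\ge0$ and $u'=-u$ otherwise. Define

$$r_l=\int_{\mathcal C_l}u'\,d\rho-v_l,\qquad \Phi_l(x)=\frac12\int_{\mathcal C_l}(|y\cdot g|-|\alpha\xi|)_+\,d\rho.$$

**Theorem 5.** *Under Assumption 1, every $\rho$ with $L=L(\rho)\le1$ satisfies, for all $0<\delta\le1$,*

$$\sum_l|r_l|\le C\sqrt L, \tag{5}$$

$$\frac12\sum_l\big\|\Phi_l\,\mathbf 1\{|\bar v_l\cdot x|\le\delta\}\big\|^2\le(1+C\sqrt\delta)\,L, \tag{6}$$

$$\sum_l\int_{\mathcal C_l}(|y|+\alpha_-)\,d\rho\le CL^{1/3}. \tag{7}$$

**Remark:** No bounds on individual neurons are assumed, and the constant in (6) tends to one as $\delta\to0$.

#### 4.3.3 STEP 3 - APPORTIONMENT

For $\sigma\in\mathcal A$ and $p,a>0$, let $\sigma^{p,a}$ be $p$ times the image of $\sigma$ under $(\alpha,z)\mapsto(a\alpha/p,\ (a/p^2)^{1/3}z)$. It has mass $p$ and $\int\alpha\,d\sigma^{p,a}=a$. Multiplying $\alpha$ by $s$ and $z$ by $s'$ multiplies $\mathcal E$ by $s'^3/s$, and $\mathcal E$ is quadratic in the measure. Hence

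$$\mathcal E(\sigma^{p,a})=p\,\mathcal E(\sigma),\qquad \mathcal G(\sigma^{p,a})=p\Big(\mathcal G(\sigma)+\frac{d+2}{3}\log\frac{p^2}{a}\Big). \tag{8}$$

**Theorem 6.** *Under Assumption 1, suppose that $\lambda\to0$ and $F_\lambda(\rho_\lambda)-\inf F_\lambda\to0$. Let $\nu_l^\lambda$ be the image of $\rho_\lambda|_{\mathcal C_l}$ under $u\mapsto(\alpha,\lambda^{-1/3}y)$. Then $\nu_l^\lambda\to\sigma_d^{p_l^\star,a_l}$ weakly, and $L(\rho_\lambda)/\lambda\to(d-1)/3$.*

**Proof idea:** By Theorem 5, the free energy splits in the limit into $k$ one-teacher problems, coupled only by $\sum_lp_l=1$. By (8), the masses minimize $\sum_lp_l\log(p_l^2/a_l)$. The minimizer is $p^\star$.

## 5 CONCLUSION

With vanishing isotropic noise, GD recovers the teachers without weak recovery or orthogonality. It divides the width according to the square roots of their norms, and it balances each group up to a defect that vanishes in high dimension.

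The finite-time theorem fixes the dimension. Its width and time are $\lambda^{-O(d)}$, and we give no rate for the limits in Theorem 2. The allocations produced by noiseless GD from random initialization, or by minibatch noise, are not determined here.

## REFERENCES

- L. Ambrosio, N. Gigli, G. Savaré. Calculus and heat flow in metric measure spaces and applications to spaces with Ricci bounds from below. *Invent. Math.*, 2014.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling. *COLT*, 2022.
- K. Chandrasekaran, D. Dadush, S. Vempala. Thin partitions: isoperimetric inequalities and a sampling algorithm for star shaped bodies. *SODA*, 2010.
- F. Chen, Z. Ren, S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050, 2022.
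- S. Chewi, A. Nitanda, M. Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440, 2024.
- L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. arXiv:2202.01009, 2022.
- A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *JRSS B*, 2017.
- J. Huang, B. Loureiro, S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412, 2026.
- C.-R. Hwang. Laplace's method revisited. *Ann. Probab.*, 1980.
- I. Karatzas, S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1991.
- M. Larsson. Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840, 2026.
- B. Li, M. Li, D. Wu, T. Wang. Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118, 2026.
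- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? *ICLR*, 2022.
- S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.
- R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
- J. Rousseau, K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *JRSS B*, 2011.
- I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.
- A. Shevchenko, V. Kungurtsev, M. Mondelli. Mean-field analysis of piecewise linear solutions for wide ReLU networks. *JMLR*, 2022.
- G. Wang, A. Mousavi-Hosseini, L. Chizat. Mean-field Langevin dynamics for signed measures via a bilevel approach. arXiv:2406.17054, 2024.
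- S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge, 2009.
- W. Xu, S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. *COLT*, 2023.
- M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. *COLT*, 2021.
- Z. Zhu, F. Liu, V. Cevher. How gradient descent balances features: a dynamical analysis for two-layer neural networks. *ICLR*, 2025.

## APPENDIX INTRODUCTION

- Appendix A lists the standard facts that we use.
- Appendices B, C and D carry out Steps 1, 2 and 3. Appendix D also proves Proposition 1.
- Appendix E proves Theorem 2 and Corollary 1.
- Appendix F proves Theorem 3.

## A STANDARD FACTS

**(F1) Entropy.** A probability density satisfies $H(\rho)+\int U\,d\rho\ge-\log\int e^{-U}$. A measure on $\mathbb R^d$ of mass at most one satisfies $H(\nu)\ge-\int|u|\,d\nu-C$. The functional $H$ is strictly convex. It is lower semicontinuous under weak convergence when first moments stay bounded.

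**(F2) Euclidean log-Sobolev inequality** (Bakry et al., 2014). A probability density $p$ on $\mathbb R^d$ satisfies $H(p)\le\frac d2\log\big(\frac1{2\pi ed}\int|\nabla\log p|^2p\big)$.

**(F3) Girsanov's theorem** (Karatzas and Shreve, 1991, §§3.5, 5.3). For a progressively measurable drift $b$ of linear growth, $dX=b\,ds+\sqrt{2\lambda}\,dB$ has a unique weak solution. Two such solutions with the same starting point have path laws satisfying $\mathrm{KL}(P^b\|P^{b'})\le\frac1{4\lambda}\mathbb E_{P^b}\int|b-b'|^2ds$.

**(F4) Entropy dissipation** (Bakry et al., 2014, §5.2; for nonsmooth weights, Ambrosio et al., 2014, §4). Let $\pi\propto e^{-\Psi}$ be a probability measure, with $\Psi$ locally Lipschitz and $\nabla\Psi$ of linear growth. The laws $P_s$ of the diffusion in (F3) with $b=-\lambda\nabla\Psi$ satisfy

$$\mathrm{KL}(P_{s_2}\|\pi)+\lambda\int_{s_1}^{s_2}\!\!\int|\nabla\log P_s+\nabla\Psi|^2\,dP_s\,ds\le\mathrm{KL}(P_{s_1}\|\pi).$$

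**(F5) Change of measure.** For every event $E$, $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$.

## B STEP 1 (RELAXATION)

### B.1 ONE NEURON IN A HOMOGENEOUS POTENTIAL

In this subsection, constants depend only on $d\ge2$.

**Lemma 1.** *Let $\Lambda$ be sufficiently large and $K\ge1$. Let $U:\mathbb R^d\to\mathbb R$ be $K$-Lipschitz and positively homogeneous of degree one. Let $p$ be a probability density with $\sqrt p\in H^1(\mathbb R^d)$ such that*

$$K\int|u|\,p\le\Lambda,\qquad J:=\int|\nabla\log p+\nabla U|^2p\le\Lambda^{-25d}.$$

*Then $Z=\int e^{-U}$ is finite, and $H(p)+d+\log Z\le C\Lambda^{-1/2}$.*

*Proof.* The substitution $u\mapsto Ku$ preserves $H(p)+\log Z$ and divides $J$ by $K^2$. So assume $K=1$.

**Removing the negative part.** Let $N=\{U\le0\}$, a cone. Along its rays $\partial_rU\le0$, so $-\partial_rp\le p\,|\nabla\log p+\nabla U|$. Integration by parts along almost every ray gives

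$$(d-1)\int_N\frac{p}{|u|}\le\int_N(-\partial_rp)\le\sqrt J.$$

By Cauchy–Schwarz, $p(N)^2\le\Lambda\sqrt J$. Since $\nabla U_+=0$ almost everywhere on $N$,

$$J_+:=\int|\nabla\log p+\nabla U_+|^2p\le2J+2p(N)\le4\Lambda^{-6d}.$$

**A Poincaré inequality.** Put $\omega=e^{-U_+}$ and $h=\sqrt{p/\omega}$, so that $J_+=4\int|\nabla h|^2\omega$. Let $\mathbb B_r$ be the centered ball of radius $r\ge1$, let $Z_r=\int_{\mathbb B_r}\omega\ge c$, and let $h_0$ be the average of $h$ over $\mathbb B_1$.

For $u\in\mathbb B_r$, $y\in\mathbb B_1$ and $u_s=su+(1-s)y$, homogeneity gives $U_+(u_s)\le sU_+(u)+1$. Therefore

$$(h(u)-h_0)^2\omega(u)\le Cr^2\int_{\mathbb B_1}\int_0^1|\nabla h(u_s)|^2\,\omega(u_s)\,\omega(u)^{1-s}\,ds\,dy.$$

Integrate over $u\in\mathbb B_r$. For $s\ge1/2$, use $\omega\le1$ and change variables from $u$ to $u_s$. For $s\le1/2$, change variables from $y$ to $u_s$ and use $\int_{\mathbb B_r}\omega^{1/2}=\int_{\mathbb B_r}\omega(u/2)\,du\le2^dZ_r$. Both Jacobian factors are at most $2^d$. We obtain

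$$\|\sqrt p-h_0\sqrt\omega\|_{L^2(\mathbb B_r)}\le Cr\sqrt{Z_rJ_+}\le Cr\Lambda^{-3d}\sqrt{Z_r}. \tag{9}$$

First take $r=2\Lambda$. Then $p(\mathbb B_r)\ge1/2$ and $Z_r\le C\Lambda^d$, so (9) gives $h_0\ge c\Lambda^{-d/2}$.

From now on take $r=\Lambda^{d+2}$. Since $d\ge2$, the right side of (9) is at most $C\Lambda^{-1}h_0\sqrt{Z_r}$. Hence

$$h_0\sqrt{Z_r}\le2,\qquad Z_r\le C\Lambda^d,\qquad \|\sqrt p-h_0\sqrt\omega\|_{L^2(\mathbb B_r)}\le C/\Lambda. \tag{10}$$

**The potential is positive.** For a unit vector $n$, consider the cylinder of radius 1 around the segment from $0$ to $\ell n$, where $\ell=\min\{1/U_+(n),\,r-1\}$. It lies in $\mathbb B_r$, and $\omega\ge e^{-2}$ on it. By (10), $\ell\le C\Lambda^d<r-1$. Thus $U(u)\ge c\Lambda^{-d}|u|$ for all $u$, and $Z<\infty$.

Let $q=e^{-U}/Z$. The volume of $\{U\le s\}$ is proportional to $s^d$, so $U$ has the Gamma$(d,1)$ law under $q$. In particular, $H(q)=-d-\log Z$ and $\int|u|\,q\le C\Lambda^d$.

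Both $p$ and $q$ therefore give mass at most $C\Lambda^{-2}$ to the complement of $\mathbb B_r$. It follows that $Z\le2Z_r$ and, by (10), that $\|\sqrt p-h_0\sqrt Z\sqrt q\|_{L^2(\mathbb R^d)}\le C/\Lambda$. As $\sqrt p$ and $\sqrt q$ are unit vectors, $\|p-q\|_{L^1}\le C/\Lambda$.

**Entropy.** Put $\chi=-\log Z-\min\{U,\sqrt\Lambda\}$. Since $c\le Z\le C\Lambda^d$, we have $|\chi|\le C\sqrt\Lambda$. Also $\chi\ge\log q$, and

$$\int p\chi\le\int q\chi+C\Lambda^{-1/2}\le H(q)+C\Lambda^{-1/2}.$$

Where $p>e^\chi$, we have $e^\chi(\log p-\chi)\le p-e^\chi\le p-q$. Elsewhere $\log p-\chi\le0$. So

$$\int p(\log p-\chi)\le\int(p-q)_+(1+|\chi|+\log_+p)\le C\Lambda^{-1/2}\Big(1+\Big(\int p\log_+^2p\Big)^{1/2}\Big).$$

Finally, $\int|\nabla\sqrt p|^2\le(J+1)/2\le1$. Sobolev's inequality gives $\int p\log_+^2p\le C\int p^{1+1/d}\le C$. Adding the last two displays proves the lemma. ∎

### B.2 THE CONTINUOUS DYNAMICS

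In the variables $u_i=mw_i$, iteration (2) is the Euler scheme with step $h=m\eta$ for

$$du_i=-\nabla_i\,ds+\sqrt{2\lambda}\,dB_i. \tag{11}$$

This is the diffusion in (F4) with $\Psi=mL/\lambda$, and (3) verifies the hypotheses. Let $P_s$ be its law at time $s$. Define

$$\mathcal F(s)=\frac{\mathbb EL}{\lambda}+\frac{H(P_s)}m,\qquad \mathcal J(s)=\frac1m\int|\nabla\log P_s+\nabla\Psi|^2\,dP_s,\qquad s_0=\frac m{\lambda^2}.$$

Up to an additive constant, $m\mathcal F(s)$ equals $\mathrm{KL}(P_s\|\pi)$. We will show that

$$\mathcal F(s)\le\inf F_\lambda+C\lambda\qquad\text{for all }s\ge s_0. \tag{12}$$

**A priori bounds.** By (3), Assumption 2 and Grönwall's inequality applied to $\frac1m\sum_i|u_i|$, we have $\mathbb E\|R\|^2\le C$ for $s\le1$. By (F3), the relative entropy of $P_1$ with respect to $\mathcal N(u(0),2\lambda I)$ is at most $Cm/\lambda$. That Gaussian has density at most $(4\pi\lambda)^{-md/2}$, so $\mathcal F(1)\le C/\lambda$.

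By (F1) and (3),

$$\mathcal F(s)\ge\frac{\mathbb EL}{2\lambda}-C,\qquad F_\lambda(\rho)\ge\frac{L(\rho)}{2\lambda}-C. \tag{13}$$

By (F4), $\mathcal F$ is nonincreasing. Therefore

$$\sup_{s\ge0}\mathbb E\|R\|^2\le C,\qquad \int_1^\infty\mathcal J(s)\,ds\le C/\lambda^2. \tag{14}$$

Let $M=\frac1m\sum_i|u_i|^2$. Then $M(0)\le Cm$ by (3). Since $u_i\cdot\nabla_i=\langle R,\phi_{u_i}\rangle$, Itô's formula gives

$$dM=2\big(\lambda d-\langle R,f\rangle\big)ds+\frac{2\sqrt{2\lambda}}m\sum_iu_i\cdot dB_i. \tag{15}$$

We have $-\langle R,f\rangle\le\|f^\star\|^2/4$. Hence $\mathbb EM\le C(m+s)$. Itô's formula for $M^2$ then gives $\mathbb EM^2\le C(m+s)^2$.

Let $\bar{\mathbb E}$ denote expectation when $s$ is uniform on $[1,s_0]$, $i$ is uniform on $\{1,\dots,m\}$, and the network has law $P_s$. By (14) and (15),

$$\bar{\mathbb E}\mathcal J\le\frac Cm,\qquad \bar{\mathbb E}\Big[\frac{\langle R,f\rangle}\lambda-d\Big]\le\frac{\mathbb EM(1)}{2\lambda(s_0-1)}\le C\lambda. \tag{16}$$

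**Conditioning on the other neurons.** Let $p_i$ be the conditional density of $u_i$ given $(u_j)_{j\ne i}$. Put

$$R_i=R-\frac{\phi_{u_i}}m,\qquad U_i(u)=\frac{\langle R_i,\phi_u\rangle}\lambda,\qquad K_i=\frac{1+\|R_i\|}\lambda,\qquad J_i=\int|\nabla\log p_i+\nabla U_i|^2p_i.$$

These depend only on the other neurons. The function $U_i$ is homogeneous and $K_i$-Lipschitz. As a function of $u_i$, $\Psi$ equals $U_i(u_i)+|u_i|^2/(4m\lambda)$ plus a constant. Consequently,

$$\bar{\mathbb E}J_i\le2\bar{\mathbb E}\mathcal J+\frac{\bar{\mathbb E}M}{2m^2\lambda^2}\le\frac C{m\lambda^4},\qquad \bar{\mathbb E}K_i^2\le\frac C{\lambda^2},\qquad \bar{\mathbb E}\int|u|\,p_i\le C.$$

Call an outcome good if $K_i\le\lambda^{-3}$, $\int|u|\,p_i\le\lambda^{-4}$ and $J_i\le\lambda^{175d}$. By Markov's inequality and $m\ge\lambda^{-200d}$, the other outcomes have probability at most $C\lambda^4$.

**Comparison with a competitor.** Take any $\tilde\rho$ with $F_\lambda(\tilde\rho)\le F_\lambda(\gamma)$. By (13) and (3), $\int|u|\,d\tilde\rho\le C$. Define

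$$Y_i=H(p_i)+d-\int U_i\,d\tilde\rho-H(\tilde\rho).$$

For good outcomes, (F1) and Lemma 1 with $\Lambda=\lambda^{-7}$ give $Y_i\le C\lambda^{7/2}$. For all outcomes, (F1) and (F2) give $Y_i\le C(K_i+\sqrt{J_i})$. By Cauchy–Schwarz, $\bar{\mathbb E}Y_i\le C\lambda$.

Convexity of the square and the inequality $\langle\phi_{u_i},f_{\tilde\rho}\rangle\ge0$ give

$$L-L(\tilde\rho)\le\langle R,f-f_{\tilde\rho}\rangle\le\langle R,f\rangle-\lambda\int U_i\,d\tilde\rho.$$

The chain rule for entropy and the convexity of $H$ give $H(P_s)\le\sum_i\mathbb EH(p_i)$. With (16), we conclude that

$$\bar{\mathbb E}\mathcal F-F_\lambda(\tilde\rho)\le\bar{\mathbb E}\Big[\frac{\langle R,f\rangle}\lambda-d\Big]+\bar{\mathbb E}Y_i\le C\lambda.$$

Taking the infimum over $\tilde\rho$ and using the monotonicity of $\mathcal F$ proves (12).

Now let $P=P_{hT}$, where $hT\ge s_0$ by Assumption 3, and let $\rho$ be its average marginal. Then

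$$\mathbb E_PL=L(\rho)+\tfrac12\mathbb E_P\|f-f_\rho\|^2,\qquad H(P)=mH(\rho)+\mathrm{KL}(P\|\rho^{\otimes m}).$$

Substituting these identities into (12) gives (4).

### B.3 DISCRETIZATION

We compare path laws, as in Dalalyan (2017). Along (11), let a hat denote evaluation at time $h\lfloor s/h\rfloor$, and put $D_i=u_i-\hat u_i$. By (14), $\mathbb E|D_i|^2\le Ch$.

The activation patterns of $u_i$ and $\hat u_i$ differ on a cone of Gaussian measure at most $\min\{1,|D_i|/|u_i|\}$. Hence

$$|\nabla_i-\hat\nabla_i|^2\le\frac2m\sum_j|D_j|^2+C\|R\|^2\min\{1,|D_i|/|u_i|\}.$$

For $s\le hT\le m^2$, we have $\mathbb E\|R\|^4\le C(1+\mathbb EM^2)\le Cm^4$. Using $\min\{1,t\}^2\le\sqrt t$ and Cauchy–Schwarz twice,

$$\mathbb E|\nabla_i-\hat\nabla_i|^2\le Ch+Cm^2\big(\mathbb E|D_i|\ \mathbb E|u_i|^{-1}\big)^{1/4}.$$

This has only the power $h^{1/8}$, so we sharpen it with Hölder's inequality. Since $\min\{1,t\}^2\le t^{2/3}$,

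$$\mathbb E\min\{1,|D_i|/|u_i|\}^2\le(\mathbb E|D_i|^2)^{1/3}(\mathbb E|u_i|^{-1})^{2/3}.$$

We can also improve the bound on $\mathbb E\|R\|^4$. By (3), $\|R\|^2\le C(1+M)$. The same use of Itô's formula as after (15), by induction on the integer $q$, gives $\mathbb EM^q\le C_q(m+s)^q$. Interpolating between $\mathbb E\|R\|^2\le C$ and $\mathbb E\|R\|^{8}\le Cm^{8}$ yields $\mathbb E\|R\|^4\le Cm^{8/3}$. Thus

$$\mathbb E|\nabla_i-\hat\nabla_i|^2\le Ch+Cm^{4/3}h^{1/6}\big(\mathbb E|u_i|^{-1}\big)^{1/3}.$$

The Laplacian of $(|u|^2+\delta^2)^{1/2}$ is at least $(d-1)(|u|^2+\delta^2)^{-1/2}$. Applying Itô's formula and letting $\delta\to0$ gives

$$\lambda(d-1)\int_0^{hT}\mathbb E|u_i|^{-1}ds\le\mathbb E|u_i(hT)|+\int_0^{hT}\mathbb E\|R\|\,ds\le Cm^2.$$

By (F3) and Hölder's inequality in time, the relative entropy of the diffusion with respect to the interpolated Euler scheme is at most

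$$\frac{Cm}{\lambda}\Big(m^2h+m^{4/3}h^{1/6}\,m^2\lambda^{-1/3}\Big)\le Cm^{13/3}\lambda^{-4/3}h^{1/6}.$$

With $h\le m^{-29}$, this is at most $Cm^{-1/2}\lambda^{-4/3}$, which tends to zero. To reach the rate stated in Theorem 4, apply Hölder's inequality once more with different exponents. We have $\min\{1,t\}\le t^{1/2}$, so

$$\mathbb E\big[\|R\|^2\min\{1,|D_i|/|u_i|\}\big]\le(\mathbb E\|R\|^8)^{1/4}(\mathbb E|D_i|^2)^{1/4}(\mathbb E|u_i|^{-1})^{1/2}\le Cm^2h^{1/4}(\mathbb E|u_i|^{-1})^{1/2}.$$

The relative entropy is therefore at most $Cm^5\lambda^{-3/2}h^{1/4}\le Cm^6h^{1/4}\le C/m$. Pinsker's inequality completes the proof of Theorem 4. ∎

## C STEP 2 (ALIGNMENT)

*Proof of Theorem 5.* The odd part of $R$ is $\frac12(\int u\,d\rho-\sum_lv_l)\cdot x$. Its even part is $\sum_lQ_l+A$, where

$$Q_l(x)=\frac12\int_{\mathcal C_l}\big(|u\cdot x|-\operatorname{sign}(v_l\cdot x)\,u'\cdot x\big)d\rho\ \ge0,\qquad A(x)=\frac12\sum_l\operatorname{sign}(v_l\cdot x)\,r_l\cdot x. \tag{17}$$

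Both parts have norm at most $\|R\|$. The identity $|s+t|+|s-t|=2\max\{|s|,|t|\}$ gives

$$\tfrac12\big(Q_l(\xi,g)+Q_l(-\xi,g)\big)=\Phi_l(\xi,g). \tag{18}$$

**Proof of Eq. (5):** Let $\chi(x)=\gamma(x)\prod_l(\bar v_l\cdot x)^2$. The distributional Laplacian of $\phi_u$ is $|u|$ times surface measure on $u^\perp$. The function $\chi$ vanishes on every $v_l^\perp$, and $\Delta\chi/\gamma$ is a polynomial. Thus

$$\int|u|\Big(\int_{u^\perp}\chi\Big)d\rho=\int R\,\Delta\chi\,dx\le C\|R\|.$$

On $u^\perp$, the linear form $\bar v_l\cdot x$ has norm $\sin\angle(u,v_l)$. A product of $k$ linear forms of norm one is a nonzero polynomial, so by compactness its Gaussian $L^2$ norm is bounded below. The teacher lines are distinct, so all but the smallest of the sines are bounded below. For $u\in\mathcal C_l$, this gives $\int_{u^\perp}\chi\ge c|y|^2/|u|^2$. Therefore

$$\mathbb E_xQ_l=\frac1{\sqrt{2\pi}}\int_{\mathcal C_l}(|u|-|\alpha|)\,d\rho\le\int_{\mathcal C_l}\frac{|y|^2}{|u|}\,d\rho\le C\|R\|.$$

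As $Q_l\ge0$, it follows that $\mathbb E_x|A|\le C\|R\|$.

The linear map $(r_l)_l\mapsto A$ is injective. Indeed, if $A=0$, its jump across $v_l^\perp$ vanishes, so $r_l$ is parallel to $v_l$. Its kink across $v_l^\perp$ also vanishes, so $r_l=0$. Equivalence of norms in finite dimension gives (5).

**Proof of Eq. (6):** Let $\mathcal S=\bigcup_l\{|\bar v_l\cdot x|\le\delta\}$. By (5), $\|A\mathbf 1_{\mathcal S}\|\le C\sqrt\delta\,\|R\|$. Since the $Q_l$ are nonnegative,

$$\sum_l\|Q_l\mathbf 1\{|\bar v_l\cdot x|\le\delta\}\|^2\le\Big\|\sum_lQ_l\mathbf 1_{\mathcal S}\Big\|^2\le(1+C\sqrt\delta)\|R\|^2.$$

By (18) and convexity, replacing $Q_l$ by $\Phi_l$ does not increase the left side.

**Proof of Eq. (7):** Let $D=\int_{\mathcal C_l}|y|\,d\rho$. By (3), $D\le C$ and

$$\mathbb E_g\Phi_l(\xi,g)\ge\frac{D}{\sqrt{2\pi}}-C|\xi|. \tag{19}$$

Square this and integrate over $|\xi|\le cD$, with $c$ small. By (6) with $\delta=1$, we get $D^3\le CL$.

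It remains to bound $\alpha_-$. We have

$$2\sum_l\int_{\mathcal C_l\cap\{\alpha<0\}}u'\,d\rho=\sum_lr_l-\Big(\int u\,d\rho-\sum_lv_l\Big),$$

and the right side has norm at most $C\sqrt L$. Take the inner product with the vector $e$ of Assumption 1 and use $e\cdot u'\ge c|\alpha|-|y|$. ∎

## D STEP 3 (APPORTIONMENT)

### D.1 PROOF OF PROPOSITION 1

**Existence and uniqueness.** The functional $\mathcal G$ is finite on bounded densities with compact support in $\{\alpha>0\}$. As in (19), $\mathcal E(\sigma)\ge c(\int|z|\,d\sigma)^3$ on $\mathcal A$. By (F1), $\mathcal G^\star=\inf_{\mathcal A}\mathcal G$ is finite and minimizing sequences have bounded first moments.

The integrand of $\Phi_\sigma$ is continuous and nonnegative, so $\mathcal E$ is lower semicontinuous by Fatou's lemma. A weak limit point of a minimizing sequence therefore has $\mathcal G\le\mathcal G^\star$. It has a density and a mean $a\in(0,1]$ in $\alpha$. By (8) with $p=1$, its value is at least $\mathcal G^\star-\frac{d+2}3\log a$. Hence $a=1$, and it is a minimizer.

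Strict convexity gives uniqueness, and hence invariance. Put $n=d-1$. Multiplying $z$ by $t$ changes $\mathcal G$ into $t^3\mathcal E+H-n\log t$. Optimality at $t=1$ gives $\mathcal E(\sigma_d)=n/3$. Since $\sigma_d$ has a density, $\kappa_d>0$.

**High dimension.** Constants are now absolute. Since $\kappa_d\le2$, we may assume that $n$ is large. Optimizing over $t$ shows that $\sigma_d$ and all its dilations in $z$ minimize $\frac n3\log\mathcal E+H$ on $\mathcal A$.

Let $\sigma$ be the dilation for which $b=|z|$ has mean 1. Then $z=b\theta$, where $\theta$ is uniform on the sphere and independent of $(\alpha,b)$. For any law of this form,

$$H(\sigma)=H(\operatorname{law}(\alpha,b))-(n-1)\,\mathbb E\log b-\log|\mathbb S^{n-1}|.$$

Here $H(\operatorname{law}(\alpha,b))\ge-2$, because $\alpha$ and $b$ are positive with mean 1.

Let $\Phi_0$ and $\mathcal E_0$ correspond to $\alpha=b=1$. Compare $\sigma$ with the law in which $\alpha$ and $b$ are independent and uniform on $[1-1/n,1+1/n]$. By monotonicity and scaling, that law has energy at most $\mathcal E_0(1+1/n)^3/(1-1/n)$. We obtain

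$$\frac n3\log\frac{\mathcal E(\sigma)}{\mathcal E_0}+(n-1)\,\mathbb E[b-1-\log b]\le C\log n. \tag{20}$$

Let $D=\mathbb E|b-\alpha|\le2$. For $X,\xi\ge0$, put

$$\Gamma(X,\xi)=\mathbb E(bX-\alpha\xi)_+-(X-\xi)_+.$$

This is nonnegative by Jensen's inequality. It is 1-Lipschitz in $\xi$, and it equals $XD/2$ at $\xi=X$. Thus $\int_0^X\Gamma(X,\xi)\,d\xi\ge X^2D^2/8$.

Take $X=|\theta\cdot g|$ and $X'=|\theta'\cdot g|$, where $\theta'$ is an independent copy of $\theta$. Then $\Phi_\sigma-\Phi_0=\frac12\mathbb E_\theta\Gamma(X,|\xi|)$ and $\Phi_0=\frac12\mathbb E_{\theta'}(X'-|\xi|)_+$. So

$$\mathcal E(\sigma)-\mathcal E_0\ge c\int\mathbb E_g[\Phi_0(\Phi_\sigma-\Phi_0)]\,d\xi\ge cD^2\,\mathbb E[(X'-X)_+X^2]\ge cD^2.$$

The last step holds because $(X,X')$ tends in law to the absolute values of two independent standard Gaussians.

Also $\mathcal E_0\le C\,\mathbb EX^3\le C$. Finally, $b-1-\log b\ge(b-1)^2/(2b+2)$, so Cauchy–Schwarz gives $\mathbb E[b-1-\log b]\ge(\mathbb E|b-1|)^2/4$. Now (20) yields $D^2+(\mathbb E|b-1|)^2\le C\log n/n$, and $\kappa_d\le D+\mathbb E|b-1|$. ∎

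### D.2 PROOF OF THEOREM 6

Put $\varepsilon=\lambda^{1/3}$ and $F_0=\mathcal G^\star-\frac{2(d+2)}3\log\sum_l\sqrt{a_l}$. For any $\rho$ with rescaled pieces $\nu_l^\lambda$, a change of variables gives

$$\tilde F_\lambda(\rho):=F_\lambda(\rho)+(d-1)\log\varepsilon=\frac{L(\rho)}\lambda+\sum_lH(\nu_l^\lambda),\qquad \Phi_l(\xi,g)=\varepsilon\,\Phi_{\nu_l^\lambda}(\xi/\varepsilon,g). \tag{21}$$

**Upper bound.** Let $\sigma\in\mathcal A$ have compact support in $\{\alpha>0\}$ and be symmetric under $z\mapsto-z$. Let $\rho$ be the sum over $l$ of the images of $\nu_l=\sigma^{p_l^\star,a_l}$ under $(\alpha,z)\mapsto\alpha\bar v_l+\varepsilon z$. For small $\varepsilon$, the $l$-th piece lies in $\mathcal C_l$.

All $r_l$ and the odd part of $R$ vanish, and $Q_l=\Phi_l$ by symmetry. Hence $R=\sum_l\Phi_l$. By (21), $\|\Phi_l\|^2/(2\lambda)\le\mathcal E(\nu_l)$. Moreover,

$$0\le\Phi_l(x)\le C_\sigma\varepsilon|x|\,\mathbf 1\{|\bar v_l\cdot x|\le C_\sigma\varepsilon|x|\}. \tag{22}$$

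So $\langle\Phi_l,\Phi_j\rangle=O(\varepsilon^4)=o(\lambda)$ for $l\ne j$. By (8), $\limsup\inf\tilde F_\lambda\le F_0+\mathcal G(\sigma)-\mathcal G^\star$.

Choose $\sigma$ by conditioning $\sigma_d$ on $\{1/N\le\alpha\le N,\ |z|\le N\}$ and rescaling $\alpha$ to have mean 1. As $N\to\infty$, monotone and dominated convergence give $\mathcal G(\sigma)\to\mathcal G^\star$. Therefore

$$\limsup\tilde F_\lambda(\rho_\lambda)\le F_0. \tag{23}$$

**Compactness.** By (13) and (23), $L=L(\rho_\lambda)\to0$. By (5) and (7), the first moments of $\nu_l^\lambda$ are at most $C+C(L/\lambda)^{1/3}$. Then (F1), (21) and (23) give $L/\lambda\le C+C(L/\lambda)^{1/3}$, so $L\le C\lambda$.

The first moments are thus bounded. Along a subsequence, $\nu_l^\lambda\to\nu_l$ weakly for each $l$, with masses $p_l$ that sum to 1. By (7), $\nu_l$ is supported on $\{\alpha\ge0\}$. By (5), $a_l':=\int\alpha\,d\nu_l\le a_l$.

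**Lower bound.** Apply (6) with $\delta=N\varepsilon$, substitute (21), and use Fatou's lemma. Then let $N\to\infty$. Together with (F1), this gives

$$\liminf\frac L\lambda\ge\sum_l\mathcal E(\nu_l),\qquad \liminf\sum_lH(\nu_l^\lambda)\ge\sum_lH(\nu_l). \tag{24}$$

In particular, each $\nu_l$ has a density. If $p_l>0$, then $a_l'>0$ and $\nu_l=\sigma_l^{p_l,a_l'}$ for some $\sigma_l\in\mathcal A$. By (8), (23) and (24),

$$0\ge\sum_l\mathcal G(\nu_l)-F_0=\sum_lp_l\big(\mathcal G(\sigma_l)-\mathcal G^\star\big)+\frac{2(d+2)}3\sum_lp_l\log\frac{p_l}{p_l^\star}+\frac{d+2}3\sum_lp_l\log\frac{a_l}{a_l'},$$

where terms with $p_l=0$ are omitted. Each of the three sums is nonnegative, so each vanishes. Thus $p_l=p_l^\star$ and $a_l'=a_l$, and every $\sigma_l$ is the minimizer of Proposition 1.

The limit does not depend on the subsequence. By (23), both inequalities in (24) are equalities and both quantities converge. Hence $L/\lambda\to\sum_lp_l^\star\,\mathcal E(\sigma_d)=(d-1)/3$. ∎

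## E PROOFS OF THEOREM 2 AND COROLLARY 1

*Proof of Theorem 2.* By Theorem 4, it suffices to work under $P$. By (4), its average marginal $\rho$ satisfies the hypothesis of Theorem 6, and $\|f-f_\rho\|=o_P(\sqrt\lambda)$. This gives the limit of $L(W(T))/\lambda$. Applying (7) to the empirical measure of the $u_i$ gives the rest of (a).

Let $\chi$ be measurable with $|\chi|\le1$, possibly depending on $\lambda$. By Hoeffding's inequality, the event

$$\Big|\frac1m\sum_i\chi(u_i)-\int\chi\,d\rho\Big|>\delta$$

has probability at most $2e^{-m\delta^2/2}$ under $\rho^{\otimes m}$. By (4) and (F5), its probability under $P$ tends to zero.

Take $\chi(u)=\mathbf 1\{u\in\mathcal C_l\}\,\chi_0(\alpha,\lambda^{-1/3}y)$, with $\chi_0$ bounded and continuous. By Theorem 6, the rescaled empirical measure of group $l$ converges weakly in probability to $\sigma_d^{p_l^\star,a_l}$. The choice $\chi_0=1$ gives (b). Undoing the scaling and using (b) gives the first claim in (c).

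For the second claim, (5) and (7) applied to the empirical measure show that $m_l^{-1}\sum_{i\in\mathcal I_l}|\alpha_i|\to1$ and

$$\sum_{i\in\mathcal I_l}\Big|w_i-\frac{v_l}{m_l}\Big|=\frac{a_l}{m_l}\sum_{i\in\mathcal I_l}\big||\alpha_i|-1\big|+o_P(1).$$

Write $||\alpha|-1|=|\alpha|+1-2\min\{|\alpha|,1\}$ and apply weak convergence to the bounded last term. The limit is $\kappa_da_l$. ∎

*Proof of Corollary 1.* At zero loss, comparing means gives $\sum_i|w_i|=\sum_la_l$. So $\sum_i|w_i|^2\ge(\sum_la_l)^2/m$. Equal shares with $m_l\sim ma_l/\sum_ja_j$ attain this bound up to a factor $1+o(1)$.

For $W(T)$, Cauchy–Schwarz within each group, (5) and Theorem 2(b) give

$$m\sum_i|w_i|^2\ge\sum_l\frac{a_l^2}{p_l^\star}-o_P(1)=\Big(\sum_la_l^{1/2}\Big)\Big(\sum_la_l^{3/2}\Big)-o_P(1).$$

The remaining claims follow from the equality case of Cauchy–Schwarz and by substitution. ∎

## F PROOF OF THEOREM 3

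**The limiting law.** By (3), for each $c>0$ the region $\{L\ge c\}$ contributes $O(e^{-c/(2\tau)})$ to $\int e^{-L/\tau}$. Split the region $\{L\le1\}$ according to the groups $\mathcal I_l$ and the signs of $w_i\cdot v_l$ for $i\in\mathcal I_l$. We apply Theorem 5 to the empirical measure of the $mw_i$. An empty group forces $L\ge c$ by (5), so assume that no group is empty.

Label the members of group $l$ by $1,\dots,n$, where $n=m_l$. With $w_i'=\pm w_i$ as in Section 4.3.2, change variables by

$$w_i'=\beta_iv_l+(\tau a_l)^{1/3}z_i+\mathbf 1\{i=n\}\sqrt\tau\,b_l,\qquad \sum_i\beta_i=1,\quad\sum_iz_i=0,\quad z_i\perp v_l,\quad b_l\in\mathbb R^d.$$

The free variables are $b_l=r_l/\sqrt\tau$ and $(\beta_i,z_i)_{i<n}$. The total Jacobian is

$$\tau^{kd/2+(m-k)(d-1)/3}\prod_la_l^{(m_l-1)(d+2)/3}.$$

The power of $\tau$ does not depend on the grouping.

By (5) and (7), the free $\beta_i$ are bounded, and $L/\tau\ge c\sum_l|b_l|^2+c\sum|z_i|^3$, where the last sum is over the free $z_i$. This provides an integrable dominating function.

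Now fix the variables, with all $\beta_i\ne0$, and let $\tau\to0$. If some $\beta_i<0$, the point eventually leaves the domain. If all $\beta_i>0$ but some $w_i=-w_i'$, then (7) keeps $L$ bounded away from zero and the integrand tends to zero. In the remaining case, (17) gives

$$R=\sum_lQ_l+\sqrt\tau\sum_l\mathbf 1\{v_l\cdot x>0\}\,b_l\cdot x,\qquad Q_l=\sum_{i\in\mathcal I_l}\big(\phi(w_i\cdot x)-\mathbf 1\{v_l\cdot x>0\}\,w_i\cdot x\big).$$

Each $Q_l$ satisfies a bound of the form (22) with $\varepsilon=\tau^{1/3}$. So every cross term involving a $Q_l$ is $o(\tau)$. Rescaling $\xi$ by $(\tau a_l)^{1/3}/a_l$ gives

$$\frac L\tau\to\sum_lE_{m_l}(\beta,z)+\frac12\Big\|\sum_l\mathbf 1\{v_l\cdot x>0\}\,b_l\cdot x\Big\|^2.$$

The last term does not depend on the grouping. There are $m!/\prod_lm_l!$ groupings with given sizes. Dominated convergence, applied with any bounded continuous test function, gives the stated law.

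**Log-concavity.** The expression squared in $E_n$ is convex in $(\beta,z)$. It is nonnegative because the ReLU is subadditive. Thus $E_n$ is convex. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\psi_n$ is log-concave. It is symmetric, and hence maximal at equal shares.

**High dimension.** Fix $n\ge2$ and let $d>n$. Let $\mathcal H\subset\mathbb R^n$ be the subspace of vectors with sum zero. View the Gram matrix $\Gamma=(z_i\cdot z_j)$ as an operator on $\mathcal H$, and put $S=\Gamma^{1/2}$. The vector $(z_i\cdot g)_i$ has the law of $SG$, where $G$ is standard Gaussian on $\mathcal H$.

Hence $E_n=\mathsf e(\beta,S)$ for a function $\mathsf e$ that does not depend on $d$. Extend it to the closed simplex by the same integral, allowing the value $+\infty$. It is convex, lower semicontinuous and homogeneous of degree 3 in $S$. As in (19), $\mathsf e\ge c\|S\|_F^3$.

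By homogeneity, $\psi_n(\beta)$ is proportional to the volume of $\{z:E_n(\beta,z)\le1\}$. The image of Lebesgue measure under $z\mapsto\Gamma$ is proportional to $(\det\Gamma)^{(d-n-1)/2}d\Gamma$ (Muirhead, 1982, §2.1). So $\psi_n/c_n$ is the $\beta$-marginal of the probability measure proportional to $(\det S)^{d-n-1}\,d\beta\,d\Gamma$ on

$$\mathcal K=\{(\beta,S):S\succeq0,\ \mathsf e(\beta,S)\le1\}.$$

The set $\mathcal K$ is compact and convex, with nonempty interior. As $d\to\infty$, the measure therefore concentrates on the maximizers of $\det S$ over $\mathcal K$.

By strict concavity of $\log\det$, all maximizers have the same $S\succ0$. Suppose that two of them have different values of $\beta_i$. When $\xi<0$ and only the $i$-th coordinate of $SG$ is positive, the expression squared in $\mathsf e$ equals $(\beta_i\xi+(SG)_i)_+$. The two expressions thus differ on a set of positive measure. Strict convexity of the square gives $\mathsf e<1$ at the midpoint, so $S$ could be enlarged, a contradiction.

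The maximizer is therefore unique. By permutation symmetry, it has $\beta=(1/n,\dots,1/n)$. ∎
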